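# On the Cover and Pombra Feedback Capacity: A Third Riccati Equation, and a Sharp Fourth-Power Preview Law for Uniformly Minimal Time-Varying Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambous, Kourtellaris and Louka expressed the $n$-block feedback capacity of a scalar Gaussian channel with time-varying state space noise as a supremum involving two difference Riccati equations (DREs). That supremum couples all $n$ transmissions. For every such noise, we characterize the maximizers by a third, backward DRE, and show that they are unique up to unobservable states. We then fix a price for power and suppose that the innovations model of the noise is bounded, uniformly nondegenerate, and uniformly reachable and observable; it may be unstable. An encoder that sees this model only $\ell$ steps ahead loses $O(\ell^{-4})$ per transmission. To the same accuracy, the optimal value is a signed sum of the values of blocks of length $O(\ell)$. In the worst case the preview exponent $4$ cannot be improved, even by non-Gaussian inputs. The preview bound also holds for bounded moving average noise of fixed order and, up to a power of $\log\ell$, for all Gaussian noise with uniformly exponentially decaying memory.

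## I. Introduction, Main Results, and Comparison with Known Results

### A. The Cover and Pombra Capacity and Its Sequential Form

Consider the scalar channel with noiseless feedback
$$Y_t=X_t+V_t,\quad t=1,\dots,n,\qquad \sum_{t=1}^n\mathbf EX_t^2\le n\kappa .$$
The noise has the partially observable state space realization $S_{t+1}=A_tS_t+B_tW_t$, $V_t=C_tS_t+N_tW_t$, with $S_t\in\mathbb R^{n_s}$. The vectors $S_1,W_1,W_2,\dots$ are independent zero mean Gaussian, and $N_tK_{W_t}N_t^T>0$. The first DRE is
$$\Sigma_{t+1}=A_t\Sigma_tA_t^T+B_tK_{W_t}B_t^T-b_tb_t^T,\qquad\Sigma_1=K_{S_1},$$
where $d_t=(C_t\Sigma_tC_t^T+N_tK_{W_t}N_t^T)^{1/2}$ and $b_t=(A_t\Sigma_tC_t^T+B_tK_{W_t}N_t^T)/d_t$. It yields the innovations model
$$\hat S_{t+1}=A_t\hat S_t+b_te_t,\qquad V_t=C_t\hat S_t+d_te_t,\qquad \hat S_1=0, \tag{I.1}$$
where $\hat S_t=\mathbf E[S_t|V^{t-1}]$ and the $e_t$ are independent $N(0,1)$. We call $(A_t,b_t,C_t,d_t)$ the *coefficients*.

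An input is *admissible* if it is square integrable and each $e_t$ is independent of $(X^t,e^{t-1})$. Its *rate* is $H(Y^n)-H(V^n)$, where $H$ is differential entropy. The $n$-block capacity $C_n^{fb}(\kappa)$ of Cover and Pombra [1] is the largest rate allowed by the power constraint.

The main theorem of Charalambous, Kourtellaris and Louka [2, Theorem II.2] shows that it suffices to use inputs
$$X_t=\Lambda_ts_t+Z_t,\qquad s_t=\hat S_t-\mathbf E[\hat S_t|Y^{t-1}],$$
with independent $Z_t\sim N(0,K_{Z_t})$. We call such an input a *strategy*. Put $u_t=X_t+C_ts_t$. Then
$$\begin{gathered}I_t=u_t+d_te_t,\qquad \Psi_t=\mathbf EI_t^2,\qquad F_t=(A_t\mathbf E[s_tu_t]+b_td_t)/\Psi_t,\\ s_{t+1}=A_ts_t+b_te_t-F_tI_t .\end{gathered}\tag{I.2}$$
The covariance $K_t$ of $s_t$ obeys the second DRE
$$K_{t+1}=A_tK_tA_t^T+b_tb_t^T-\Psi_tF_tF_t^T,\tag{I.3}$$
with $K_1=0$, and the theorem states that
$$C_n^{fb}(\kappa)=\sup\Big\{\tfrac12\sum_{t=1}^n\log\frac{\Psi_t}{d_t^2}:\ (\Lambda_t,K_{Z_t})_{t\le n},\ \sum_{t=1}^n\mathbf EX_t^2\le n\kappa\Big\}.\tag{I.4}$$

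Formula (I.4) does not identify a maximizer. Moreover, the optimal $(\Lambda_t,K_{Z_t})$ may depend on all future coefficients. This paper addresses both points.

### B. Main Results

Fix a price $\lambda>0$, the reciprocal of a water level. The *pay-off* of an input is twice its rate minus $\lambda\sum_t\mathbf EX_t^2$. Let $G_n(\lambda)$ be the largest pay-off. By Lemma II.1 below,
$$2C_n^{fb}(\kappa)=\min_{\lambda>0}\{G_n(\lambda)+\lambda n\kappa\},\qquad\kappa>0.\tag{I.5}$$

**Definition I.1.** The *regret* of an input is $G_n(\lambda)$ minus its pay-off. A rule that assigns an admissible input to each noise in a class has *preview* $\ell$ if the law of $(X^t,e^t)$ depends on the noise only through its coefficients up to time $t+\ell$.

An input with average power $\kappa$ and regret $\Delta$ has rate at least $C_n^{fb}(\kappa)-\Delta/2$.

**Definition I.2.** Let $\Phi_{j,t}=A_{j-1}\cdots A_t$, with $\Phi_{t,t}=I$. We use three classes of noise.

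**(U)** *Uniformly minimal noise.* We have $|A_t|,|b_t|,|C_t|,d_t,1/d_t\le\gamma$ and, whenever $t+m-1\le n$,
$$\sum_{j=t}^{t+m-1}\Phi_{t+m,j+1}b_jb_j^T\Phi_{t+m,j+1}^T\succeq\gamma^{-1}I,\qquad \sum_{j=t}^{t+m-1}\Phi_{j,t}^TC_j^TC_j\Phi_{j,t}\succeq\gamma^{-1}I .$$
No stability is assumed.

**(M)** *Moving average noise of order $m$.* We have $\hat S_t=(e_{t-1},\dots,e_{t-m})^T$, with $e_j=0$ for $j\le0$, and $|C_t|,d_t\le\gamma$. No observability is assumed.

**(E)** *Noise with exponentially decaying memory.* We have $d_t\le\gamma$ and $|C_t\Phi_{t,j+1}b_j|\le\gamma\theta^{t-j}$ for $j<t$, where $0<\theta<1$. The dimension $n_s$ is unrestricted.

The results are as follows.

- **R1)** For arbitrary coefficients, a strategy is optimal if and only if it obeys a water-filling rule given by a third, backward DRE. The optimal covariances are unique up to unobservable states (Theorem II.1).
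- **R2)** Under (U) or (M), a receding horizon strategy with preview $\ell$ has regret $O(n\ell^{-4})$. Under (E), this bound is attained up to a power of $\log\ell$ (Theorem II.2(a),(b)).
- **R3)** Under (U) or (M), $G_n$ is within $O(n\ell^{-4})$ of a signed sum of the optimal pay-offs of blocks of length $O(\ell)$ (Theorem II.2(c)). Under (U), this yields $\lim_n C_n^{fb}(\kappa)/n$ whenever the coefficients have limiting block statistics (Corollary II.2).
- **R4)** The exponent in R2) is optimal. At $\lambda=4$, on a family of first order moving average noises belonging to all three classes, every rule with preview $\ell$ has worst case regret at least $cn\ell^{-4}$, provided $n/\ell$ exceeds an absolute constant (Theorem II.3).

### C. Relation to Earlier Work

Yang, Kavčić and Tatikonda [3] gave a dynamic program for noise whose state is known to the encoder. Kim [4] obtained optimality conditions from convex duality. The closest work is that of Sabag, Kostina and Hassibi [5]. They introduced a sequential convex program, and derived from it the capacity for time-invariant state space noise, including vector channels. The relaxation in Lemma II.1(b) is their idea.

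For stationary noise, uniqueness of the optimizer is studied in [6], [8]. The removal of $Z_t$ and the optimality of Schalkwijk–Kailath codes for nonwhite rational spectra were recently established in [7]–[9]. The capacity formulas of [4]–[9] rely on time invariance, and they do not address how far ahead a time-varying model must be known.

For predictive control of uniformly controllable linear systems with smooth, strongly convex costs, regret decays exponentially in the preview [10]. By R4), no such bound holds here.

Two classical ideas enter the proofs. The monotone quantity in Lemma II.3 comes from the value loss method of turnpike theory [11]. The weighted summation there, and the barrier in Theorem II.3, are modeled on local estimates for equations such as $\Delta v=v^3$ [12]. The new step is inequality (II.11), which produces the exponent $4$.

## II. Sequential and Local Characterizations of the $n$-Block Capacity

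### A. Notation

Logarithms are natural and intervals consist of integers. We write $|\cdot|$ for the Euclidean or operator norm, $|v|_P^2=v^TPv$, and $\varphi(x)=x-1-\log x\ge0$. Time indices are dropped when clear.

We also run (I.2) on an interval $\mathcal T=[t_0,t_1]$, from a Gaussian $s_{t_0}$ with a given covariance $K^{\rm in}\succeq0$. A strategy is identified with the covariances $\Omega_t$ of $(s_t,u_t)$. Every $\Omega_t\succeq0$ with upper left block $K_t$ arises from some $(\Lambda_t,K_{Z_t})$.

The right side of (I.3) is denoted by $\mathcal R_t(\Omega_t)$. The pay-off is $\sum_tr_t(\Omega_t)$, where
$$r_t(\Omega_t)=\log(\Psi_t/d_t^2)-\lambda\mathbf E(u_t-C_ts_t)^2 .$$
A strategy is *optimal* if it maximizes the pay-off. For $K^{\rm in}=0$ the maximum is denoted by $G(\mathcal T)$.

Put $\mathcal S_{t_0}=\operatorname{range}K^{\rm in}$ and $\mathcal S_{t+1}=A_t\mathcal S_t+\mathbb Rb_t$. Every strategy has $s_t\in\mathcal S_t$ and $F_t\in\mathcal S_{t+1}$.

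Let $\mathcal F_t=\sigma(s_{t_0},Z^t,e^{t-1})$ and $\bar s_{t+1}=\mathbf E[s_{t+1}|\mathcal F_t]=A_ts_t-F_tu_t$. Since $s_{t+1}$ is orthogonal to $I_t$,
$$\begin{gathered}\mathbf Eu_t^2=\Psi-d^2,\qquad \mathbf E[\bar s_{t+1}u_t]=-d(b-Fd),\\ \operatorname{cov}\bar s_{t+1}=K_{t+1}-(b-Fd)(b-Fd)^T.\end{gathered}\tag{II.1}$$

Under (U), the constants implied by $\lesssim$ and $O(\cdot)$ depend only on $(\gamma,m,\lambda)$. Under (M), they are at most $c(\gamma,\lambda)m^p$, with $p$ absolute. They are uniform for $\lambda$ in compact subsets of $(0,\infty)$. In both cases $n_s\le m$.

### B. General Characterization of the Optimal Strategy

We begin with R1). Part (a) of the first lemma is the reduction of [2], in the form needed for R4).

**Lemma II.1.**

(a) For every admissible input there is a strategy with no smaller rate and no larger powers $\mathbf EX_t^2$. Its $\Omega_t$ is determined by the law of $(X^t,e^t)$ and the coefficients up to time $t$.

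(b) Let $\Omega_t\succeq0$ have upper left blocks satisfying
$$K_{t_0}\preceq K^{\rm in},\qquad K_{t+1}\preceq\mathcal R_t(\Omega_t)\quad(t_0\le t<t_1).\tag{II.2}$$
Then a strategy with the same powers and no smaller $\Psi_t$ can be constructed forward in time. The set defined by (II.2) is convex.

(c) Optimal strategies exist, and (I.5) holds.

*Proof.* (a) Let $s_t$ and $u_t$ be the residuals of $\hat S_t$ and $X_t+C_t\hat S_t$ after linear regression on $(1,Y^{t-1})$. They satisfy (I.2) and are uncorrelated with $e_t$, so their covariances define a strategy. Also $\mathbf E(u_t-C_ts_t)^2\le\mathbf EX_t^2$, and the Gaussian entropy bound gives $H(Y^n)\le\frac12\sum_t\log(2\pi e\Psi_t)$.

(b) The matrix $\mathcal R_t(\Omega)$ is the minimum over $F$, in the semidefinite order, of $\operatorname{cov}(As+be-F(u+de))$. Hence $\mathcal R_t$ is monotone and concave, and (II.2) is convex.

Suppose the strategy under construction has reached $K_t'\succeq K_t$. Use the covariance of $(s+w,u+C_tw)$, where $(s,u)$ has covariance $\Omega_t$ and $w$ is independent with covariance $K_t'-K_t$. The power is unchanged, $\Psi_t$ does not decrease, and $K_{t+1}'\succeq K_{t+1}$.

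(c) By (I.3), each $K_t$ is bounded over all strategies. So strategies of bounded energy form a compact set, and the pay-off tends to $-\infty$ with the energy. This gives existence. By (b), $C_n^{fb}$ is concave. It is also finite, nondecreasing and unbounded, so it has a positive supergradient at each $\kappa>0$. This gives (I.5). ∎

Thus the maximizers in (I.4) are the strategies of power $\kappa$ that are optimal for a minimizing $\lambda$ in (I.5).

We need one preliminary calculation. Fix a strategy $\Omega^*$ and symmetric matrices $P_t$, and define
$$\begin{aligned}Q_t(s,u)&=|s|_{P_t}^2+\lambda(u-C_ts)^2-u^2/\Psi_t^*-|A_ts-F_t^*u|_{P_{t+1}}^2,\\ g_t(\Omega)&=\mathbf E_\Omega Q_t(s,u)+\varphi(\Psi/\Psi_t^*)+\Psi\,|F-F_t^*|_{P_{t+1}}^2 .\end{aligned}$$
Here $K,\Psi,F$ are those of $\Omega$. By orthogonality,
$$\mathcal R_t(\Omega)=\operatorname{cov}(As-F^*u)+(b-F^*d)(b-F^*d)^T-\Psi(F-F^*)(F-F^*)^T.$$
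Substituting this and $\Psi=\mathbf Eu^2+d^2$ shows that
$$r_t(\Omega)+\operatorname{tr}P_{t+1}\mathcal R_t(\Omega)-\operatorname{tr}P_tK+g_t(\Omega)\quad\text{does not depend on }\Omega.\tag{II.3}$$

**Theorem II.1.** Let the coefficients, $\lambda>0$, $\mathcal T$ and $K^{\rm in}$ be arbitrary. Given a strategy $\Omega^*$, set $P_{t_1+1}=0$ and solve the backward DRE
$$\begin{gathered}q_t=\lambda-1/\Psi_t^*-|F_t^*|_{P_{t+1}}^2,\qquad h_t=\lambda C_t-F_t^{*T}P_{t+1}A_t,\\ P_t=A_t^TP_{t+1}A_t-\lambda C_t^TC_t+h_t^Th_t/q_t,\end{gathered}\tag{II.4}$$
omitting the last term when $q_t=0$.

(a) The strategy is optimal if and only if, at each $t$, one of the following holds:

- (i) $q_t>0$ and $X_t=(h_t/q_t-C_t)s_t$ almost surely, so that $K_{Z_t}=0$;
- (ii) $q_t=0$ and $h_t$ vanishes on $\mathcal S_t$.

(b) If it is optimal, then $P_t$ is nonnegative on $\mathcal S_t$, and $Q_t$ is nonnegative on $\mathcal S_t\times\mathbb R$. Every strategy $\Omega$ with $s_t\in\mathcal S_t$ on a subinterval $[\tau,\tau'-1]$ has $g_t(\Omega_t)\ge0$ there, and
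$$\sum_{t=\tau}^{\tau'-1}g_t(\Omega_t)=\sum_{t=\tau}^{\tau'-1}\big[r_t(\Omega_t^*)-r_t(\Omega_t)\big]+\Big[\operatorname{tr}P_t(K_t^*-K_t)\Big]_{t=\tau}^{t=\tau'}.\tag{II.5}$$

(c) Let $\mathcal N_t=\{v\in\mathcal S_t:C_j\Phi_{j,t}v=0\text{ for }t\le j\le t_1\}$. All optimal strategies give the same covariance to $(s_t\bmod\mathcal N_t,\ u_t)$. In particular, they have the same $\Psi_t$ and $\mathbf EX_t^2$.

*Proof. Sufficiency and (b).* On $\mathcal S_t\times\mathbb R$, the form $Q_t$ equals $q_t(u-h_ts/q_t)^2$ in case (i) and zero in case (ii). In both cases $Q_t\ge0$ and $g_t(\Omega_t^*)=0$. With $\bar A_t=A_t-F_t^*C_t$, the inequality $Q_t(v,C_tv)\ge0$ reads
$$|v|_{P_t}^2\ge|\bar A_tv|_{P_{t+1}}^2+(C_tv)^2/\Psi_t^*,\qquad v\in\mathcal S_t.\tag{II.6}$$
Backward induction shows that $P_t$ is nonnegative on $\mathcal S_t$, so $g_t\ge0$. Summing (II.3) gives (II.5). Applied to all of $\mathcal T$, it proves optimality.

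*Necessity.* By Lemma II.1(b), an optimal $\Omega^*$ maximizes the concave pay-off subject to (II.2), over $\Omega_t\succeq0$ supported on $\mathcal S_t\times\mathbb R$. These constraints are strictly feasible on the spaces $\mathcal S_t$. Indeed, take $K_{t_0}=K^{\rm in}/2$, $\Omega_t=\operatorname{diag}(K_t,1)$, and
$$K_{t+1}=\tfrac12\mathcal R_t(\Omega_t)=\tfrac12\big(AK_tA^T+bb^T/(1+d^2)\big).$$

A strictly feasible convex program with finite value has Lagrange multipliers, and its solutions maximize the Lagrangian [13, §8.3]. So there are $\hat P_t\succeq0$, with $\hat P_{t_1+1}=0$, such that $\Omega_t^*$ maximizes $r_t+\operatorname{tr}\hat P_{t+1}\mathcal R_t-\operatorname{tr}\hat P_tK$ over the semidefinite cone. By (II.3), it minimizes the corresponding $\hat g_t$. The last two terms of $\hat g_t$ have zero derivative at $\Omega_t^*$. Therefore $\hat Q_t\ge0$ on $\mathcal S_t\times\mathbb R$, and $\mathbf E^*\hat Q_t=0$.

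We pass from $\hat P$ to $P$ by backward induction. Suppose $\hat P_{t+1}-P_{t+1}$ is nonnegative on $\mathcal S_{t+1}$ and $\operatorname{tr}(\hat P_{t+1}-P_{t+1})K^*_{t+1}=0$. Put
$$\begin{aligned}f(s,u)&=u^2/\Psi_t^*+|As-F^*u|_{P_{t+1}}^2-\lambda(u-Cs)^2\\&=-q_tu^2+2uh_ts+|As|_{P_{t+1}}^2-\lambda(Cs)^2 .\end{aligned}$$
Then $f(s,u)\le|s|_{\hat P_t}^2$ on $\mathcal S_t\times\mathbb R$. Also $\mathbf E^*f=\operatorname{tr}\hat P_tK_t^*$, because $\operatorname{cov}\bar s_{t+1}\preceq K_{t+1}^*$.

Since $f$ is bounded above in $u$, either $q_t>0$ or (ii) holds. In both cases $\max_uf=|s|_{P_t}^2\le|s|_{\hat P_t}^2$. Hence both inequalities in
$$\mathbf E^*f\le\operatorname{tr}P_tK_t^*\le\operatorname{tr}\hat P_tK_t^*$$
are equalities. The first gives (i) when $q_t>0$. The second continues the induction.

*(c)* Any other optimal strategy has $g_t=0$ for all $t$, by (II.5). Hence $\Psi_t=\Psi_t^*$, $|F_t-F_t^*|_{P_{t+1}}=0$, and $q_tu_t=h_ts_t$.

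By (II.6), a vector of $\mathcal S_{t+1}$ with zero $P_{t+1}$-norm lies in $\mathcal N_{t+1}$. Let $x=\mathbf E[s_tu_t]-\mathbf E^*[s_tu_t]$. Then $A_tx=\Psi_t(F_t-F_t^*)\in\mathcal N_{t+1}$. Both strategies satisfy $q_t\mathbf Eu_t^2=h_t\mathbf E[s_tu_t]$, so $0=h_tx=\lambda C_tx$. Thus $x\in\mathcal N_t$. Finally $A_t\mathcal N_t\subseteq\mathcal N_{t+1}$, so (I.3) determines $K_t$ on the quotient. ∎

**Remark II.1.** For white noise, $P_t=0$. Part (a) then says that $\Psi_t\ge1/\lambda$, with equality whenever $K_{Z_t}>0$, which is classical water-filling.

We record some consequences for an optimal strategy, dropping the stars. Since $q_t\ge0$, we have $\Psi_t\ge1/\lambda$ and $|F_t|_{P_{t+1}}^2\le\lambda$. Put $\mu_t=\operatorname{tr}P_tK_t\ge0$ and $\beta_t=|b_t-F_td_t|_{P_{t+1}}$. Then $\mathbf EQ_t=0$ and (II.1) give
$$\lambda\mathbf EX_t^2+\beta_t^2\le1+\mu_{t+1}-\mu_t.\tag{II.7}$$
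In particular, the total energy is at most $|\mathcal T|/\lambda$.

### C. Comparison of Optimal Strategies on Overlapping Intervals

The next two lemmas hold uniformly in the initial covariance and in the length of the interval.

**Lemma II.2.** Assume (U) or (M), and consider an optimal strategy on $[t_0,t_1]$. Then $\mathbf EX_t^2\lesssim1$ for all $t$. For $t\ge t_0+m$, we have $\mathcal S_t=\mathbb R^{n_s}$ and $|K_t|,|P_t|,\Psi_t,|F_t|\lesssim1$. If also $t+m-1\le t_1$, then, with $\bar\Phi_{j,t}=\bar A_{j-1}\cdots\bar A_t$,
$$\sum_{j=t}^{t+m-1}(C_j\Phi_{j,t}v)^2\lesssim|v|_{P_t}^2-|\bar\Phi_{t+m,t}v|_{P_{t+m}}^2.\tag{II.8}$$

*Proof.* Let $t_0\le t\le t_1-m+1$ and $y=\sum_{j=t}^{t+m-1}(\lambda\mathbf EX_j^2+\beta_j^2)$. By (II.7), $y\le m+\mu_{t+m}-\mu_t$.

In both classes, any $v\in\mathbb R^{n_s}$ is the endpoint $v_{t+m}$ of a path $v_t=0$, $v_{j+1}=A_jv_j+b_ja_j$, with $|a_j|,|v_j|\lesssim|v|$. This path has $v_j\in\mathcal S_j$. Writing $A_j=\bar A_j+F_jC_j$ and using (II.6), we get
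$$|v_{j+1}|_{P_{j+1}}\le|v_j|_{P_j}+\sqrt\lambda\,|C_jv_j|+(\beta_j+\gamma\sqrt\lambda)|a_j|.$$
Therefore $|P_{t+m}|\lesssim1+y$.

Next, every strategy satisfies
$$\operatorname{tr}K_{t+m}\lesssim1+\sum_{j=t}^{t+m-1}\mathbf EX_j^2,\tag{II.9}$$
with a constant independent of $\lambda$. Under (M), (I.3) gives $K_{t+m}\preceq I$. Under (U), let a tilde denote the residual after regression on $I_t,\dots,I_{t+m-1}$. For $t\le j<t+m$,
$$\tilde s_{j+1}=A_j\tilde s_j+b_j\tilde e_j,\qquad C_j\tilde s_j=-\tilde X_j-d_j\tilde e_j .$$
Observability bounds $\mathbf E|\tilde s_t|^2$ by a multiple of the right side of (II.9). The same bound follows for $\tilde s_{t+m}=s_{t+m}$.

Thus $\mu_{t+m}\le c(1+y)^2$, with $c\lesssim1$. If $y\ge m$, then $\mu_t\le\mu_{t+m}$. If $y<m$, then $\mu_t\le m+c(1+m)^2$. For $t>t_1-m$, (II.7) gives $\mu_t\le m$. By backward induction, $\mu_t\le m+c(1+m)^2$ for all $t$.

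Now (II.7) bounds $\mathbf EX_t^2$ and $\beta_t$. The bounds on $P_t$, $K_t$, $\Psi_t$ and $F_t$ follow in turn.

Finally, the identity $\Phi_{j,t}=\bar\Phi_{j,t}+\sum_{i=t}^{j-1}\Phi_{j,i+1}F_iC_i\bar\Phi_{i,t}$ shows that the left side of (II.8) is $\lesssim\sum_j(C_j\bar\Phi_{j,t}v)^2$. Summing (II.6) completes the proof. ∎

**Lemma II.3.** Assume (U) or (M). Let $k\ge4m$, and let $\mathcal M$ be an interval with $k\le|\mathcal M|\le2k$. Consider at most four optimal strategies, labeled by superscripts, each with its own interval and initial covariance. Suppose each interval contains all times within distance $k$ of $\mathcal M$. Then:

(i) $\sum_{t\in\mathcal M}g_t^i(\Omega_t^j)\lesssim k^{-3}$ for all $i,j$;

(ii) there is $t\in\mathcal M$ such that $|\operatorname{tr}(P_t^i-P_t^{i'})(K_t^j-K_t^{j'})|\lesssim k^{-3}$ for all $i,i',j,j'$.

*Proof. Step 1: a monotone quantity.* Within distance $k-m$ of $\mathcal M$, the bounds of Lemma II.2 apply to every strategy. There, define
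$$D_t=\sum_{i,j}g_t^i(\Omega_t^j),\qquad J_t=\sum_{i<j}\operatorname{tr}(P_t^i-P_t^j)(K_t^i-K_t^j),\qquad\varepsilon_t=\sqrt{D_t}.$$
By (II.5), $J_{t+1}-J_t=D_t$. Also $|J_t|\lesssim1$, so $\varepsilon_t\lesssim1$. Since $\varphi(x)+\varphi(1/x)=(x-1)^2/x$, the three terms of $g_t$ give
$$\mathbf EQ_t^i(s_t^j,u_t^j)\le\varepsilon_t^2,\qquad|\Psi_t^j-\Psi_t^{j'}|\lesssim\varepsilon_t,\qquad|F_t^j-F_t^{j'}|_{P_{t+1}^i}\lesssim\varepsilon_t.$$

Let $\mathcal W$ be the set of times within distance $k-2m$ of $\mathcal M$, and let $\omega_t$ be the distance from $t$ to the complement of $\mathcal W$. For a number $\rho\in(0,1)$ chosen below, put
$$\eta_t=\rho^{\omega_t}+\sum_{\tau\in\mathcal W}\rho^{|\tau-t|}\varepsilon_\tau .$$
Write $\delta P=P^i-P^{i'}$ and $\delta K=K^j-K^{j'}$. Let $\Pi_t=I$ under (U), and $\Pi_t=\sum_iP_t^i$ under (M). We claim that, for $t\in\mathcal W$ and all labels,
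$$v^T\delta P_tK_t^j\,\delta P_tv\lesssim\eta_t^2|v|_{\Pi_t}^2\ \text{ for all }v,\qquad|\Pi_t^{1/2}\delta K_t\Pi_t^{1/2}|\lesssim\eta_t.\tag{II.10}$$

*Step 2: proof of (II.10) under (U).* By (II.8) and observability, $|P_t^{-1}|\lesssim1$, and $\bar\Phi_{t+m,t}$ contracts the $P$-norm by a fixed factor. So we can choose $\rho$ such that the products of $\bar A_t=A_t-F_t^1C_t$ over $\mathcal W$ satisfy $|\bar\Phi_{\tau,t}|\lesssim\rho^{\tau-t}$. Also $|F^j_t-F^{j'}_t|\lesssim\varepsilon_t$.

Apply the Cauchy–Schwarz inequality for the nonnegative form $Q_t^i$ to $(v,C_tv)$ and $(s_t^j,u_t^j)$. It gives, in $L^2$,
$$P_t^is_t^j=C^Tu_t^j/\Psi_t^i+(A-F_t^iC)^TP_{t+1}^i(As_t^j-F_t^iu_t^j)+O(\varepsilon_t).$$
Changing the labels on $\Psi$ and $F$ costs $O(\varepsilon_t)$, so
$$P_t^is_t^j=C^Tu_t^j/\Psi_t^1+\bar A_t^TP_{t+1}^i\bar s_{t+1}^j+O(\varepsilon_t).$$

We use this relation twice. First, subtract the versions for $i$ and $i'$:
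$$\delta P_ts_t^j=\bar A_t^T\,\mathbf E[\delta P_{t+1}s_{t+1}^j|\mathcal F_t]+O(\varepsilon_t).$$
Second, take covariances with $i=1$, use (II.1), and subtract the versions for $j$ and $j'$:
$$P_t^1\delta K_tP_t^1=\bar A_t^T\big(P_{t+1}^1\delta K_{t+1}P_{t+1}^1\big)\bar A_t+O(\varepsilon_t).$$
Iterate both recursions to the right end of $\mathcal W$, where all terms are bounded. This proves (II.10).

*Step 3: proof of (II.10) under (M).* Take $\rho=1-1/(2m)$, so that $\sum_{|\tau-t|\le m}\varepsilon_\tau\lesssim\eta_t$. Put $v_\tau=\Phi_{\tau,t}v$, and note that $v_{t+m}=0$. By (II.6), $|A_\tau w|_{P_{\tau+1}^i}\le|w|_{P_\tau^i}+\sqrt\lambda|C_\tau w|$ for all $w$. Together with (II.8), this gives
$$|v_\tau|_{P_\tau^i}+|C_\tau v_\tau|\lesssim|v|_{P_t^i},\qquad t\le\tau\le t+m.$$

Apply Cauchy–Schwarz for $Q_\tau^i$ to $(v_\tau,0)$ and $(s_\tau^j,u_\tau^j)$, and then replace $F^i$ by $F^j$. In $L^2$,
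$$v_\tau^TP_\tau^is_\tau^j=\lambda(C_\tau v_\tau)X_\tau^j+v_{\tau+1}^TP_{\tau+1}^i\bar s_{\tau+1}^j+O(\varepsilon_\tau|v|_{\Pi_t}).$$
Condition on $\mathcal F_t$ and sum over $t\le\tau<t+m$. The terms containing $X^j_\tau$ do not depend on $i$. Hence $v^T\delta P_ts_t^j=O(\eta_t|v|_{\Pi_t})$, which is the first bound.

For the second, (I.3) gives
$$\delta K_t=-\sum_{\tau=t-m}^{t-1}\Phi_{t,\tau+1}\big(\Psi^jF^jF^{jT}-\Psi^{j'}F^{j'}F^{j'T}\big)_\tau\Phi_{t,\tau+1}^T.$$
By the estimate above, started at $\tau+1$, the map $\Phi_{t,\tau+1}$ is bounded in the $\Pi$-seminorms. In those seminorms $F_\tau^j=O(1)$ and $F_\tau^j-F_\tau^{j'}=O(\varepsilon_\tau)$. The second bound follows.

*Step 4: the power $3/2$.* Write $\delta P_t=\Pi_t^{1/2}\Theta\Pi_t^{1/2}$, with $\Theta$ symmetric and supported on the range of $\Pi_t$. Let $v$ be a unit eigenvector of $\Theta$ with eigenvalue $\nu\ne0$, and put $y=\Pi_t^{1/2}v$.

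The first bound in (II.10), applied to $\Pi_t^{-1/2}v$ (the inverse taken on the range), gives $\nu^2y^TK_t^jy\lesssim\eta_t^2$ for every $j$. Combining this with the second bound,
$$|y^T\delta K_ty|\lesssim\min\{\eta_t,\ \eta_t^2/\nu^2\}\le\eta_t^{3/2}/|\nu|.$$
Multiply by $|\nu|$ and sum over an orthonormal eigenbasis:
$$|\operatorname{tr}\delta P_t\,\delta K_t|\lesssim\eta_t^{3/2},\qquad t\in\mathcal W.\tag{II.11}$$

*Step 5: summation.* Let $\Xi=\sum_{\mathcal W}\omega_t^4\eta_t^2$. Cauchy–Schwarz and the inequality $\omega_t\le\omega_\tau(1+|t-\tau|)$ give $\Xi\lesssim1+\sum_{\mathcal W}\omega_t^4D_t$. Sum by parts using $D_t=J_{t+1}-J_t$, and then apply (II.11) and Hölder's inequality:
$$\Xi\lesssim1+\sum_{\mathcal W}\omega_t^3|J_t|\lesssim1+\sum_{\mathcal W}(\omega_t^4\eta_t^2)^{3/4}\lesssim1+k^{1/4}\Xi^{3/4}.$$
Thus $\Xi\lesssim k$. Since $\omega_t\ge k/2$ on $\mathcal M$, we obtain $\sum_{\mathcal M}\eta_t^2\lesssim k^{-3}$. This proves (i), because $D_t\le\eta_t^2$. It also gives some $t\in\mathcal M$ with $\eta_t\lesssim k^{-2}$, and (II.11) then proves (ii). ∎

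### D. Finite Preview and a Local Formula for the Capacity

We now prove R2) and R3). Given $\ell$, put $k=\lfloor\ell/4\rfloor$. The *receding horizon strategy* works in stages starting at $\tau=1,1+k,1+2k,\dots$:

1. Compute an optimal strategy, called the *plan*, on $[\tau,\min(\tau+4k-1,n)]$ from the current $K_\tau$.
2. If the plan reaches $n$, follow it to the end. Otherwise follow its first $k$ steps and begin the next stage.

This rule has preview $\ell$. By (II.7), its energy is at most $4n/\lambda$.

**Theorem II.2.** Let $\lambda>0$.

(a) Under (U) or (M), for all $n$ and all $\ell\ge16m$, the receding horizon strategy has regret $\lesssim n\ell^{-4}$.

(b) Under (E), for all $n$ and all $\ell\ge\ell_0(\theta)$, some rule with preview $\ell$ has regret at most $c(\gamma,\theta,\lambda)\,n\ell^{-4}(\log\ell)^p$, with $p$ absolute.

(c) Under (U) or (M), if intervals $\mathcal I,\mathcal J$ share at least $\ell\ge16m$ points, then
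$$|G(\mathcal I\cup\mathcal J)+G(\mathcal I\cap\mathcal J)-G(\mathcal I)-G(\mathcal J)|\lesssim\ell^{-3}.\tag{II.12}$$
Consequently, if $[1,n]$ is cut into consecutive blocks $\mathcal B_1,\dots,\mathcal B_L$, with $L\ge2$ and each of length at least $\ell$, then
$$G_n=\sum_{j=1}^{L-1}G(\mathcal B_j\cup\mathcal B_{j+1})-\sum_{j=2}^{L-1}G(\mathcal B_j)+O(n\ell^{-4}).\tag{II.13}$$

*Proof.* (a) If there is only one stage, the regret is zero. Otherwise there are at most $n/k$ stages. Let strategy 1 be optimal on $[1,n]$. By (II.5), the regret is the sum of $g_t^1$ along the strategy actually followed. It suffices to show that each stage contributes $O(k^{-3})$.

Fix a stage starting at $\tau$. Let 3 denote its plan and 2 the previous plan; for the first stage, let 2 be strategy 1. Then $K_\tau^2=K_\tau^3$, and all three strategies are defined on $[\tau,\tau+3k-1]$. Choose $t\in[\tau+k,\tau+2k-1]$ by Lemma II.3(ii).

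Three applications of (II.5) give
$$\sum_{j=\tau}^{t-1}\big[g_j^1(\Omega_j^3)+g_j^3(\Omega_j^2)\big]=\sum_{j=\tau}^{t-1}g_j^1(\Omega_j^2)+\operatorname{tr}(P_t^1-P_t^3)(K_t^2-K_t^3).$$
The trace is $O(k^{-3})$. The sum on the right is zero in the first stage. In later stages it is $O(k^{-3})$, by Lemma II.3(i) for strategies 1 and 2 with $\mathcal M=[\tau,\tau+2k-1]$. Every term on the left is nonnegative, so $\sum_{j=\tau}^{t-1}g_j^1(\Omega_j^3)\lesssim k^{-3}$. This covers the first $k$ steps.

In the last stage we must also count the times from $t$ to $n$. There $P_{n+1}^1=P_{n+1}^3=0$, so
$$\sum_{j=t}^n\big[g_j^1(\Omega_j^3)+g_j^3(\Omega_j^1)\big]=-\operatorname{tr}(P_t^1-P_t^3)(K_t^1-K_t^3)\lesssim k^{-3}.$$

(b) Expand $V_t$ in $e^t$ and delete the terms with lag greater than $m=\lceil4\log\ell/\log(1/\theta)\rceil$. The resulting noise $V'$ satisfies (M) with constant $\gamma(1-\theta^2)^{-1/2}$, and has the same entropy as $V$. The difference $V_t-V_t'$ is a function of $e^{t-1}$, with $L^2$ norm at most $\gamma(1-\theta^2)^{-1/2}\ell^{-4}$.

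Hence $X'=X+V-V'$ is a bijection between admissible inputs for the two noises. It preserves the output and the rate. For an input of energy at most $4n/\lambda$, it or its inverse changes the pay-off by at most $c(\gamma,\theta,\lambda)n\ell^{-4}$.

Apply the bijection to an optimal strategy for $V$. This shows that the optimal pay-off for $V$ exceeds that for $V'$ by at most that amount. Then apply the inverse to the receding horizon strategy for $V'$, which gives a rule with preview $\ell$. Part (a), whose constant is polynomial in $m$, completes the proof.

(c) The claim is trivial if one interval contains the other. So let $\mathcal I$ start first and $\mathcal J$ end last. Let 1, 2, 3, 4 be optimal strategies from zero covariance on $\mathcal I\cup\mathcal J$, $\mathcal I\cap\mathcal J$, $\mathcal I$, $\mathcal J$, respectively. Choose $t$ in the overlap by Lemma II.3(ii). Let $a^i$ be the pay-off of strategy $i$ before $t$, and $z^i$ its pay-off from $t$ on.

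If $i$ and $j$ start together, (II.5) gives
$$a^i-a^j+\operatorname{tr}P_t^i(K_t^i-K_t^j)\ge0 .$$
The same holds with $i$ and $j$ exchanged, and the two expressions add up to $O(k^{-3})$. So each is $O(k^{-3})$. Likewise, if $i$ and $j$ end together,
$$z^i-z^j-\operatorname{tr}P_t^i(K_t^i-K_t^j)=O(k^{-3}).$$

Add the first relation for $(i,j)=(1,3),(2,4)$ to the second for $(1,4),(2,3)$. The traces combine to $\operatorname{tr}(P_t^1-P_t^2)(K_t^4-K_t^3)=O(k^{-3})$, which proves (II.12). To get (II.13), take $\mathcal I=\mathcal B_1\cup\dots\cup\mathcal B_j$ and $\mathcal J=\mathcal B_j\cup\mathcal B_{j+1}$, and sum over $j=2,\dots,L-1$. ∎

As in ordinary water-filling, a prescribed total power is met by tuning the price for the whole block.

**Corollary II.1.** Assume (U), $\kappa>0$ and $\ell\ge16m$. There is a strategy of average power $\kappa$ with rate at least
$$C_n^{fb}(\kappa)-c(\gamma,m,\kappa)\,n\ell^{-4}.$$
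It is a mixture of two receding horizon strategies. It uses coefficients beyond the preview only through their two prices and the mixing weight.

*Proof.* Let $\mathcal E(\lambda)\le4n/\lambda$ be the energy of the receding horizon strategy. From $\Psi_t\ge1/\lambda$ and (II.9), $\mathcal E(\lambda)/n\ge c'/\lambda-1$, with $c'=c'(\gamma,m)>0$. Bisection therefore gives $\lambda_1,\lambda_2$, in a compact set depending only on $(\gamma,m,\kappa)$, with
$$|\lambda_1-\lambda_2|\le\ell^{-4},\qquad\mathcal E(\lambda_1)\ge n\kappa\ge\mathcal E(\lambda_2).$$
By Theorem II.2(a) and (I.5), twice the rate at price $\lambda_i$ is at least
$$2C_n^{fb}(\kappa)+\lambda_i\big(\mathcal E(\lambda_i)-n\kappa\big)-O(n\ell^{-4}).$$
Average the two sequences $\Omega_t$ with the weight that gives energy $n\kappa$, and apply Lemma II.1(b). The rate is concave in $\Omega$, and the middle terms average to $O(n\ell^{-4})$. ∎

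**Corollary II.2.** Let an infinite coefficient sequence satisfy (U). Suppose that, for every $\ell$, the empirical distribution of its blocks of length $\ell$ converges weakly. Let $\bar G_\ell(\lambda)$ be the mean of $G$ under the limit law. Then $\bar g(\lambda)=\lim_nG_n(\lambda)/n$ exists and, for $\ell\ge16m$ and $\kappa>0$,
$$\bar g=\frac{\bar G_{2\ell}-\bar G_\ell}{\ell}+O(\ell^{-4}),\qquad\lim_{n\to\infty}\frac{C_n^{fb}(\kappa)}n=\frac12\min_{\lambda>0}\{\bar g(\lambda)+\lambda\kappa\}.$$

*Proof.* On blocks of fixed length, $G$ is a bounded continuous function of the coefficients. Indeed, it is the maximum of a continuous function over the compact set of covariances of $(X,e)$ that are admissible and have energy at most $|\mathcal T|/\lambda$.

Apply (II.13) with interior blocks of length $\ell$ and end blocks shorter than $2\ell$, and average over the $\ell$ offsets. Every limit point of $G_n/n$ then lies within $O(\ell^{-4})$ of $(\bar G_{2\ell}-\bar G_\ell)/\ell$. Since $\ell$ is arbitrary, the limit exists.

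The functions $G_n(\lambda)/n$ are convex, so they converge locally uniformly. The zero input and a white input of variance $1/\lambda$ give $G_n/n\ge\max\{0,-1-\log(\lambda\gamma^2)\}$. Hence the minimizers in (I.5) stay in a compact subset of $(0,\infty)$, and we may pass to the limit. ∎

**Remark II.2.** The hypothesis on block statistics holds for convergent, periodic and almost periodic coefficients, and for almost every path of a stationary ergodic coefficient process.

### E. Optimality of the Exponent

For R4), take $\lambda=4$ and
$$V_t=e_t+C_te_{t-1},\qquad e_0=0,\qquad C_t\in\{\tfrac12,2\}.\tag{II.14}$$
Here $A_t=0$ and $b_t=d_t=1$. This family satisfies (U), (M) and (E) with $m=1$, $\gamma=4$ and $\theta=\frac12$.

**Theorem II.3.** There are absolute constants $c,c_0>0$ with the following property. For $\lambda=4$, $\ell\ge1$ and $n\ge c_0\ell$, every rule with preview $\ell$, Gaussian or not, has regret at least $cn\ell^{-4}$ on some noise (II.14).

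*Proof. Step 1: the optimal strategy.* Put $v_t=(\mathbf Eu_t^2)^{1/2}$, $v_0=0$, and $z_t=v_t/\sqrt{1+v_t^2}$. Then $\Psi_t=1+v_t^2$, $F_t=1/\Psi_t$ and $K_{t+1}=z_t^2$. For given $v$, the least possible power at time $t$ is $x_t^2$, where $x_t=v_t-C_tz_{t-1}$. So an optimal $v$ maximizes
$$\sum_t\big[\log(1+v_t^2)-4x_t^2\big]$$
over $v\ge0$. Replacing real numbers $v_t$ by their absolute values does not decrease this sum, so $v$ is also an unconstrained maximizer. Differentiation gives
$$x_t=\frac{v_t}{4\Psi_t}+C_{t+1}\Psi_t^{-3/2}x_{t+1},\tag{II.15}$$
where the last term is absent at $t=n$.

It follows that $0\le x_t\le v_t$. By Lemma II.2, $v_t\lesssim1$. From $x_t\ge0$ we get $v_{t-1}\lesssim v_t$. From (II.15) we get $x_{t+1}\lesssim v_t$, and so $v_{t+1}\lesssim v_t$.

When $C_t=C_{t+1}=\frac12$, (II.15) therefore reads
$$v_t-\tfrac12v_{t-1}=\tfrac14v_t+\tfrac12\big(v_{t+1}-\tfrac12v_t\big)+O(v_t^3).$$
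Hence, for an absolute constant $c_1>0$,
$$v_{t+1}-2v_t+v_{t-1}\le c_1v_t^3.\tag{II.16}$$

*Step 2: the test noises.* Let $k=M\ell$, where the absolute integer $M\ge4$ is chosen below, and put $c_0=3M$. Place $\lfloor n/(3k)\rfloor$ disjoint blocks of length $3k$ in $[1,n]$. In each block, let $\sigma$ be the first point of the last third. Each $C_\sigma$ may be $\frac12$ or $2$, and all other $C_t$ equal $\frac12$.

The *test set* of a block is $[\sigma-2\ell,\sigma-\ell-1]$. It lies in the middle third. Fix a block and the choices in all other blocks. Write $\Psi^0$ and $\Psi^1$ for the optimal $\Psi$ when $C_\sigma=\frac12$ and $C_\sigma=2$, respectively.

*Step 3: the case $C_\sigma=2$.* By (II.6), $P_\sigma\ge4/\Psi_\sigma$. Then $q_{\sigma-1}\ge0$ implies
$$4\ge\frac1{\Psi_{\sigma-1}}+\frac4{\Psi_{\sigma-1}^2\Psi_\sigma}.$$
Since $v_\sigma\lesssim v_{\sigma-1}$, the right side tends to $5$ as $v_{\sigma-1}\to0$. So $v_{\sigma-1}\ge\alpha$ for an absolute $\alpha>0$. Decrease $\alpha$ so that $c_1\alpha^2\le2$.

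For $0\le j\le k$, compare
$$y_j=v_{\sigma-1-j}\qquad\text{with}\qquad\zeta_j=\frac\alpha{j+1}-\frac\alpha{k+1}.$$
We have $\zeta\le y$ at both ends. At interior points, the second difference of $\zeta$ is
$$\frac{2\alpha}{j(j+1)(j+2)}\ge c_1\zeta_j^3.$$
At a positive maximum of $\zeta-y$, (II.16) would make its second difference at least $c_1(\zeta_j^3-y_j^3)>0$, which is impossible. So $y\ge\zeta$. On the test set this gives $v_t\ge\alpha/(4\ell)$, and hence
$$\sum_{\rm test}(\Psi_t^1-1)^2\ge(\alpha/4)^4\ell^{-3}.$$

*Step 4: the case $C_\sigma=\frac12$.* On the block alone, from zero covariance, the zero input is optimal. Indeed, in Euclidean norm over the block, $|x|\ge|v|-\frac12|z|\ge\frac12|v|$, so the pay-off is at most $|v|^2-4|x|^2\le0$.

Apply Lemma II.3(i) to this strategy and the optimal strategy on $[1,n]$, with $\mathcal M$ the middle third. It gives
$$\sum_{\rm test}(\Psi_t^0-1)^2\lesssim M^{-3}\ell^{-3}.$$
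Choose $M$ large. By Step 3 and the triangle inequality, $\sum_{\rm test}(\Psi_t^0-\Psi_t^1)^2\gtrsim\ell^{-3}$.

*Step 5: averaging.* Replace the given rule by the strategies of Lemma II.1(a). This preserves the preview and does not increase the regret. By (II.5), the regret is at least $\sum_t\varphi(\Psi_t/\Psi_t^*)$.

On the test set $t+\ell<\sigma$, so the rule's $\Psi_t$ is the same for both values of $C_\sigma$. For every $\Psi>0$,
$$\varphi(\Psi/\Psi^0)+\varphi(\Psi/\Psi^1)\ge\log\frac{(\Psi^0+\Psi^1)^2}{4\Psi^0\Psi^1}\ge\Big(\frac{\Psi^0-\Psi^1}{\Psi^0+\Psi^1}\Big)^2.$$
Choose the $C_\sigma$ independently and uniformly. Since $\Psi^0,\Psi^1\lesssim1$, each test set contributes $\gtrsim\ell^{-3}$ to the expected regret. There are $\gtrsim n/\ell$ test sets, so some choice has regret $\gtrsim n\ell^{-4}$. ∎

**Remark II.3.** Theorem II.3 is a worst case statement at one price. Particular noises, such as white noise, allow faster decay.

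## III. Conclusion

A third, backward Riccati equation identifies the maximizers in the characterization of [2], for every time-varying state space noise. For uniformly minimal noise, and for bounded moving average noise of fixed order, a preview of $\ell$ steps costs $O(\ell^{-4})$ per transmission at a fixed power price. This order is optimal in the worst case. For noise with exponentially decaying memory, the bounds match up to a power of $\log\ell$; we do not know whether that factor can be removed.
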